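# Tempered Gibbs Sampling and Variable Selection with Weak Effects and Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spike and slab regression with independent Gaussian slabs of variance $c\sigma^2$ and a fixed prior inclusion probability $h$. We assume that each regressor is individually weak, in the sense that $c\|X_i\|^2\le 1/(50\log^2(e/h))$. Under this assumption the posterior distribution of the inclusion variables satisfies the Efron–Stein inequality with constant 4, for every design, every response and every $n$ and $p$. Weighted Tempered Gibbs Sampling therefore has a relaxation time at most linear in the posterior mean model size, however collinear the regressors are. Under the same assumption we prove that the marginal likelihood, a mixture of $2^p$ Gaussian densities, is log-concave. This allows us to treat known variance, unknown variance and probit responses together. Some restriction on the individual effects is necessary: for small $h$, the samplers can be exponentially slow when $c\|X_i\|^2$ is of order $1/\log(1/h)$.

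## 1. Introduction

Bayesian Variable Selection (BVS) requires sampling from a distribution on $2^p$ models, and correlation among the regressors is usually regarded as the main obstacle. Zanella and Roberts (2019) introduced the Tempered Gibbs Sampler (TGS) and its weighted version (wTGS) with this problem in mind. They showed that the relaxation time of wTGS is of the order of the posterior mean model size for two designs: orthogonal regressors, and a single block of perfectly collinear ones. They also proposed an explanation, namely that collinearity makes the inclusion variables negatively dependent and that tempering is insensitive to negative dependence. In this paper we ask when such a conclusion holds for *all* designs.

Available guarantees for BVS restrict the joint geometry of the regressors. The analyses of Yang et al. (2016) and, for informed importance tempering, Zhou and Smith (2022) rest on unimodality of the posterior, which is obtained from restricted eigenvalue and signal strength conditions. Kumar et al. (2025, 2026) allow any signal-to-noise ratio, but work with restricted isometries or Gaussian designs. The methods of Montanari and Wu (2024) and Bruna and Han (2024) require conditions on the extreme eigenvalues of $X^TX$.

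A similar difficulty arises for Ising models. There the spectral condition of Eldan et al. (2022) limits the whole width of the spectrum of the interaction. Mikulincer and Sohn (2025) allow one large negative eigenvalue, while Guo et al. (2026) bound only the top eigenvalue of a nonlinear entrywise transform of the interaction. For continuous variables, Helffer's criterion (see Ledoux, 2001) tolerates large convex interactions, at the price of the worst Poincaré constant of a one-dimensional conditional. For an exponentially tilted spike and slab prior with inclusion probability $h$, that constant can be as large as $1/h$, up to logarithmic factors.

We make no assumption on the joint geometry. We require only that the prior signal-to-noise ratio of each single regressor be at most a constant times $\log^{-2}(e/h)$. The condition does not involve $n$, $p$ or the response, and it leaves both the total signal and the largest eigenvalue of $X^TX$ unbounded. It describes problems with many small effects and highly redundant regressors, such as polygenic regression. It does not cover $g$-priors or the diffuse slabs in the experiments of Zanella and Roberts (2019).

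Under this condition we prove two results. First, the posterior satisfies the variance inequality of a product measure up to a factor 4. The relaxation times of the Gibbs Sampler (GS), TGS and wTGS then obey bounds of the same order as for an orthogonal design. Second, the marginal likelihood is exactly log-concave as a function of the response. This carries the first result from known variance to unknown variance and to binary responses, a case left open by Zanella and Roberts (2019).

The proofs use the discrete Bochner method (Boudou et al., 2006). See Chen et al. (2025) and Wang (2026) for recent criteria that also derive a spectral gap from two-site information. What is specific to our argument is that each pair interaction is evaluated at the model containing *both* regressors. There it is given exactly by Mehler's formula, and the interactions are square summable for every design.

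The rest of the paper is organised as follows. Section 2 defines the models and the samplers and gives an illustrative example. Section 3 contains the two main theorems. Section 4 derives the consequences for the samplers and shows that a condition on the individual effects cannot be avoided. Section 5 discusses open questions. The one longer proof is in the appendix.

## 2. Models and sampling schemes

### 2.1. Model specification.

Let $X$ be an $n\times p$ matrix with columns $X_1,\dots,X_p$. We identify $\gamma\in\{0,1\}^p$ with the set of active regressors, and write $\gamma-i$ for $\gamma\setminus\{i\}$. For fixed $c>0$ and $h\in(0,1)$, the linear model is

$$
Y\mid\beta_\gamma,\gamma,\sigma^2\sim N(X_\gamma\beta_\gamma,\sigma^2I),\qquad
\beta_\gamma\mid\gamma,\sigma^2\sim N(0,c\sigma^2I),\qquad
\gamma_i\overset{iid}{\sim}\mathrm{Bern}(h).
$$

Throughout we set

$$
\varepsilon=c\max_i\|X_i\|^2,\qquad L=\log(e/h).
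$$

**Assumption 1.** $\varepsilon L^2\le 1/50$.

Replacing $X$ by $\sqrt c\,X$, we take $c=1$ from now on. Let $p(\gamma)$ be the prior and $C_\gamma=I+X_\gamma X_\gamma^T$. For $y\in\mathbb R^n$ define

$$
m(y)=\sum_\gamma p(\gamma)N(y;0,C_\gamma),\qquad
f_y(\gamma)=\frac{p(\gamma)N(y;0,C_\gamma)}{m(y)}.
$$

These are the marginal likelihood and the posterior when $\sigma=1$.

We call $\psi$ a *log-concave weight* if it is a non-zero measure with a log-concave density with respect to Lebesgue measure on some affine subspace of $\mathbb R^n$. Point masses and infinite measures are allowed. Our targets are

$$
f_\psi(\gamma)\propto p(\gamma)\int N(y;0,C_\gamma)\,\psi(dy). \tag{1}
$$

The integrals are finite because log-concave functions grow at most exponentially. The following posteriors are of this form.

* **Known variance.** Take the point mass at $Y/\sigma$.
* **Unknown variance.** Let $p(\sigma^2)\propto1/\sigma^2$ and $Y\neq0$. With $r=1/\sigma$,
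$$
p(\gamma\mid Y)\propto p(\gamma)\int_0^\infty N(rY;0,C_\gamma)\,r^{n-1}dr,
$$
and $r^{n-1}$ is log-concave on the ray through $Y$. This is the model in Section 4.1 of Zanella and Roberts (2019), with prior covariance $cI$ and fixed $h$.
* **Probit responses.** Let $\sigma=1$ and suppose that only the signs of the coordinates of $Y$ are observed. Take Lebesgue measure on the corresponding orthant. Any other convex censoring region is treated in the same way.

### 2.2. The samplers and their relaxation times.

Let $f$ be a positive distribution on $\{0,1\}^p$. Write $\pi_i=f(\gamma_i=1\mid\gamma_{-i})$ and $s=\mathbb E_f|\gamma|$.

GS resamples a uniformly chosen coordinate from its full conditional. TGS and wTGS flip a coordinate chosen proportionally to

$$
p_i(\gamma)=\frac{\eta_i}{2f(\gamma_i\mid\gamma_{-i})},
$$

and give the new state the weight $1/Z(\gamma)$, where $Z=\zeta^{-1}\sum_ip_i$ and $\zeta=\sum_i\mathbb E_f[\eta_i]$. For TGS, $\eta_i=1$ and $\zeta=p$. For wTGS, $\eta_i=\pi_i+k/p$ and $\zeta=s+k$, where $k\ge0$ is a fixed parameter.

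We use the relaxation times of Zanella and Roberts (2019, Section 4.5.1). Thus $t_{GS}$ is the inverse spectral gap of GS. The times $t_{TGS}$ and $t_{wTGS}$ are the inverse gaps of the $f$-reversible jump processes that flip coordinate $i$ at rate $p_i(\gamma)/\zeta$. This definition accounts for the importance weights: the asymptotic variance of the estimator of $\mathbb E_f[\varphi]$ is at most $2\operatorname{var}_f(\varphi)$ times the relaxation time (see their Lemma 2).

Define

$$
\mathcal E_f(\varphi,\varphi')=\sum_{i=1}^p\mathbb E_f\big[\operatorname{cov}(\varphi,\varphi'\mid\gamma_{-i})\big],\qquad \mathcal E_f(\varphi)=\mathcal E_f(\varphi,\varphi).
$$

The Efron–Stein inequality says that $\operatorname{var}_f(\varphi)\le\mathcal E_f(\varphi)$ when $f$ has independent coordinates.

**Lemma 1.** *If $\operatorname{var}_f(\varphi)\le B\,\mathcal E_f(\varphi)$ for all $\varphi$, then*

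$$
t_{GS}\le Bp,\qquad t_{TGS}\le Bp/2,\qquad t_{wTGS}\le 2B(s+k).
$$

*Proof.* Let $\Delta_i\varphi$ be the difference between the values of $\varphi$ at $\gamma_i=1$ and at $\gamma_i=0$. Then $\mathcal E_f(\varphi)=\sum_i\mathbb E_f[\pi_i(1-\pi_i)(\Delta_i\varphi)^2]$, and GS has Dirichlet form $\mathcal E_f/p$. Since $f(\gamma)p_i(\gamma)=\eta_if(\gamma_{-i})/2$, the two jump processes have Dirichlet form

$$
\frac1{2\zeta}\sum_i\mathbb E_f\big[\eta_i(\Delta_i\varphi)^2\big]. \tag{2}
$$

The bounds follow from $\pi_i(1-\pi_i)\le\min\{1/4,\pi_i\}$. ∎

### 2.3. Illustrative example.

Suppose that all $p$ regressors are equal, with $\|X_i\|^2=\varepsilon$, and that $y=0$. Then $f_y(\gamma)\propto p(\gamma)(1+\varepsilon|\gamma|)^{-1/2}$. For distinct $i,j\in\gamma$,

$$
\frac{f_y(\gamma)f_y(\gamma-i-j)}{f_y(\gamma-i)f_y(\gamma-j)}=\frac1{\sqrt{1-\rho^2}},\qquad \rho=-\frac{\varepsilon}{1+\varepsilon(|\gamma|-1)}.
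$$

This ratio exceeds 1. Collinear regressors can therefore have *positively* dependent inclusion variables, and a result valid for all data cannot rely on negative correlation.

The example also shows that it matters where the interactions are added up. Each has strength of order $\rho^2$. If we start from $\{i\}$ and sum $\rho^2$ over all the regressors that could be added, we obtain $(p-1)\varepsilon^2/(1+\varepsilon)^2$, which diverges with $p$. If we sum only over the other active regressors of a model, we obtain $(|\gamma|-1)\rho^2\le\varepsilon/4$. We shall see that a bound of the second kind holds for every design, and that it suffices.

## 3. Analysis of the posterior distribution

Our two main results are the following.

**Theorem 1.** *Under Assumption 1, for every design $X$, every log-concave weight $\psi$ and every $\varphi:\{0,1\}^p\to\mathbb R$,*

$$
\operatorname{var}_{f_\psi}(\varphi)\le4\,\mathcal E_{f_\psi}(\varphi).
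$$

**Theorem 2.** *Under Assumption 1, for every design $X$ the function $m$ is log-concave. More precisely, for every $y\in\mathbb R^n$,*

$$
\frac1{5L+1}\,\mathbb E_{f_y}[C_\gamma^{-1}]\ \preceq\ -\nabla^2\log m(y)\ \preceq\ \mathbb E_{f_y}[C_\gamma^{-1}].
$$

We first treat $f_y$, then prove Theorem 2, and finally deduce Theorem 1. In Sections 3.1 and 3.2 the vector $y$ is fixed, and $\mathbb E$, $\operatorname{var}$ and $\mathcal E$ refer to $f=f_y$.

### 3.1. The case of known variance.

Here we can work under a condition that is more general than Assumption 1. Let $A=I+X^TX$, and let $\delta\ge0$ and $\Lambda\ge1$ satisfy

$$
A\succeq\frac{\operatorname{diag}(A)}{1+\delta},\qquad
e^{\Lambda}\ge\frac{1-h}{h}\sqrt{1+\varepsilon},\qquad
\delta\Lambda^2\le\frac1{50}. \tag{3}
$$

Since $A\succeq I$ and $A_{ii}\le1+\varepsilon$, Assumption 1 implies (3) with $(\delta,\Lambda)=(\varepsilon,L)$.

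Given $\gamma$ and $y$, the coefficients are distributed as $N(\mu,\Sigma)$, where

$$
\Sigma=(I+X_\gamma^TX_\gamma)^{-1}=I-X_\gamma^TC_\gamma^{-1}X_\gamma,\qquad \mu=X_\gamma^TC_\gamma^{-1}y. \tag{4}
$$

Let $R=(\rho_{ij})$ be the correlation matrix of $\Sigma$. For distinct $i,j\in\gamma$ put

$$
t_i=\frac{\mu_i}{\sqrt{\Sigma_{ii}}},\qquad
q_i=\frac{f(\gamma-i)}{f(\gamma)+f(\gamma-i)},\qquad
M_{ij}=\frac{f(\gamma)f(\gamma-i-j)}{f(\gamma-i)f(\gamma-j)}.
$$

All these quantities depend on $\gamma$.

Let $H_0=1,\ H_1(t)=t,\ H_2,\dots$ be the Hermite polynomials, orthonormal for $N(0,1)$. Mehler's formula states that, for $|\rho|<1$,

$$
\mathcal M(\rho;t,t'):=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho tt'-\rho^2(t^2+t'^2)}{2(1-\rho^2)}\right)=\sum_{l\ge0}\rho^lH_l(t)H_l(t'). \tag{5}
$$

**Lemma 2.** *Under (3), for every $\gamma$ and all distinct $i,j\in\gamma$:*

1. $R\preceq(1+\delta)I$, $\ |\rho_{ij}|\le\delta$ *and* $\sum_{j\in\gamma-i}\rho_{ij}^2\le\delta$;
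2. $q_i/(1-q_i)\le e^{\Lambda-t_i^2/2}$ *and* $q_it_i^2\le2\Lambda$;
3. $M_{ij}=\mathcal M(\rho_{ij};t_i,t_j)$.

*Proof.* We have $\Sigma_{ii}\ge1/A_{ii}\ge1/(1+\varepsilon)$. Restricting the first inequality in (3) to $\gamma$ and inverting it gives

$$
\Sigma\preceq(1+\delta)\operatorname{diag}(1/A_{ii})\preceq(1+\delta)\operatorname{diag}(\Sigma).
$$

Hence $R\preceq(1+\delta)I$. The $2\times2$ principal submatrices give $|\rho_{ij}|\le\delta$. Since $R\succeq0$, we also have $R^2\preceq(1+\delta)R$. The diagonal entries of this inequality complete the proof of part 1.

Removing a set $T\subseteq\gamma$ is the same as conditioning the prior on $\beta_T=0$. Bayes' formula gives the Savage–Dickey ratio (Dickey, 1971)

$$
\frac{f(\gamma-T)}{f(\gamma)}=\left(\frac{1-h}h\right)^{|T|}\frac{N(0;\mu_T,\Sigma_{TT})}{N(0;0,I)}.
$$

For $T=\{i\}$ this reads $q_i/(1-q_i)=\frac{1-h}{h}\Sigma_{ii}^{-1/2}e^{-t_i^2/2}$, which is at most $e^{\Lambda-t_i^2/2}$. The bound $q_it_i^2\le2\Lambda$ is trivial if $t_i^2\le2\Lambda$. Otherwise it follows because $xe^{-x/2}$ decreases for $x\ge2$.

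Finally, taking $T=\{i,j\}$ shows that $M_{ij}$ is a bivariate normal density divided by the product of its marginals. This is the left side of (5). ∎

Let $Q_iu=u-\mathbb E[u\mid\gamma_{-i}]$ and $\mathcal L=\sum_iQ_i$. The operator $\mathcal L$ is self-adjoint on $L^2(f)$, its kernel consists of the constants, and $\mathbb E[\varphi\,\mathcal Lu]=\mathcal E(\varphi,u)$. Given $u$, define for $i\in\gamma$

$$
a_i=u(\gamma-i)-u(\gamma),\qquad v_i=q_it_ia_i.
$$

Assigning each edge of the cube to its larger endpoint, we obtain

$$
\mathcal E(\varphi,u)=\mathbb E\sum_{i\in\gamma}q_ia_i\big(\varphi(\gamma-i)-\varphi(\gamma)\big). \tag{6}
$$

In particular $\mathcal E(u)=\mathbb E\sum_{i\in\gamma}q_ia_i^2$, and Lemma 2 gives

$$
\mathbb E\|v\|^2\le2\Lambda\,\mathcal E(u). \tag{7}
$$

The next estimate, proved in the appendix, is the main step.

**Proposition 1.** *Under (3), every $u:\{0,1\}^p\to\mathbb R$ satisfies*

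$$
\mathbb E[(\mathcal Lu)^2]\ \ge\ (1-23\,\delta\Lambda^2)\,\mathcal E(u)-\mathbb E\big[v^T(R-I)v\big].
$$

**Theorem 3.** *Under (3), for every $y$ and every $\varphi$,*

$$
\operatorname{var}_{f_y}(\varphi)\le\frac{\mathcal E_{f_y}(\varphi)}{1-25\,\delta\Lambda^2}\le2\,\mathcal E_{f_y}(\varphi).
$$

*Proof.* By Lemma 2 and (7), $\mathbb E[v^T(R-I)v]\le2\delta\Lambda^2\mathcal E(u)$. Hence $\mathbb E[(\mathcal Lu)^2]\ge(1-25\delta\Lambda^2)\mathcal E(u)$. Applying this to eigenfunctions shows that every non-zero eigenvalue of $\mathcal L$ is at least $1-25\delta\Lambda^2$. ∎

**Remark 1 (Negative dependence).** Taking $\varphi$ linear shows that the posterior correlation matrix of $\gamma$ has all its eigenvalues at most $(1-25\delta\Lambda^2)^{-1}$. No linear combination of inclusion variables is much more variable than it would be under independence. This is the sense in which the negative dependence heuristic survives the example of Section 2.3.

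**Remark 2 (Strong effects).** Condition (3) allows large $\varepsilon$ if $A$, rescaled to have unit diagonal, has smallest eigenvalue close enough to 1. It does not bound the largest eigenvalue. The best value of $1+\delta$ is the coordinate-wise condition number of Ascolani et al. (2024), evaluated at the posterior of the full model.

### 3.2. Log-concavity of the marginal likelihood.

The proof of Theorem 3 discards the favourable part of $R-I$. We now keep it. Write $U=-\log m$. We prove Theorem 2 together with the following bound.

**Proposition 2.** *Under Assumption 1, let $\Phi(y)=\mathbb E_{f_y}[\varphi]$. For all $y,\xi\in\mathbb R^n$,*

$$
\big(\xi^T\nabla\Phi(y)\big)^2\le\min\big\{2\,\mathcal E_{f_y}(\varphi),\ 5L\operatorname{var}_{f_y}(\varphi)\big\}\ \xi^T\nabla^2U(y)\,\xi .
$$

*Proof of Theorem 2 and Proposition 2.* Let $g(\gamma)=\xi^TC_\gamma^{-1}y$ and $b=\mathbb E[\xi^TC_\gamma^{-1}\xi]$. Differentiating the finite mixture gives

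$$
\xi^T\nabla^2U\,\xi=b-\operatorname{var}(g),\qquad \xi^T\nabla\Phi=-\operatorname{cov}(\varphi,g). \tag{8}
$$

The upper bound in Theorem 2 follows.

Let $u$ solve $\mathcal Lu=g-\mathbb E[g]$. With $v$ associated with $u$ as above, set

$$
\tilde v_i=v_i/\sqrt{\Sigma_{ii}},\qquad z=X_\gamma\tilde v,\qquad W=\mathbb E[z^TC_\gamma^{-1}z].
$$

By (4) and $\Sigma_{ii}\ge1/(1+\varepsilon)$,

$$
v^TRv=\|\tilde v\|^2-z^TC_\gamma^{-1}z\le(1+\varepsilon)\|v\|^2-z^TC_\gamma^{-1}z. \tag{9}
$$

Proposition 1 with $(\delta,\Lambda)=(\varepsilon,L)$, together with (7), now gives

$$
\mathbb E[(\mathcal Lu)^2]\ge\tfrac12\mathcal E(u)+W. \tag{10}
$$

Since $v^TRv\ge0$, inequalities (7) and (9) also give

$$
W\le2L(1+\varepsilon)\,\mathcal E(u)\le\tfrac52L\,\mathcal E(u). \tag{11}
$$

For $i\in\gamma$, the Sherman–Morrison formula and (4) yield

$$
g(\gamma-i)-g(\gamma)=\frac{(\xi^TC_\gamma^{-1}X_i)(X_i^TC_\gamma^{-1}y)}{1-X_i^TC_\gamma^{-1}X_i}=\xi^TC_\gamma^{-1}X_i\,\frac{t_i}{\sqrt{\Sigma_{ii}}}.
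$$

Hence $\mathcal E(g,u)=\mathbb E[\xi^TC_\gamma^{-1}z]$ by (6). Both $\mathcal E(g,u)$ and $\mathbb E[(\mathcal Lu)^2]$ equal $\operatorname{var}(g)$. So (10) implies

$$
\operatorname{var}(g)=2\mathcal E(g,u)-\mathbb E[(\mathcal Lu)^2]\le\mathbb E\big[2\xi^TC_\gamma^{-1}z-z^TC_\gamma^{-1}z\big]-\tfrac12\mathcal E(u). \tag{12}
$$

We use (12) twice. Completing the square gives $\operatorname{var}(g)\le b-\frac12\mathcal E(u)$, that is

$$
\mathcal E(u)\le2\,\xi^T\nabla^2U\,\xi. \tag{13}
$$

If we first use $\frac12\mathcal E(u)\ge W/(5L)$ from (11) and then complete the square, we obtain $\operatorname{var}(g)\le\frac{5L}{5L+1}b$. By (8) this proves the lower bound in Theorem 2, and also

$$
\operatorname{var}(g)\le5L\,\xi^T\nabla^2U\,\xi. \tag{14}
$$

Finally, $\operatorname{cov}(\varphi,g)=\mathcal E(\varphi,u)$. By the Cauchy–Schwarz inequality, its square is at most $\mathcal E(\varphi)\mathcal E(u)$ and at most $\operatorname{var}(\varphi)\operatorname{var}(g)$. Proposition 2 follows from (8), (13) and (14). ∎

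**Remark 3.** The model-averaged fit is $\mathbb E[X_\gamma\beta_\gamma\mid y]=y-\nabla U(y)$. By Theorem 2 its Jacobian lies between $0$ and $I$. Under Assumption 1 it is therefore a 1-Lipschitz function of the data, like a least squares fit with a convex penalty.

**Remark 4.** Theorem 2 depends on the form of the slab, and not only on the smallness of the effects. Take $n=1$, $X_i=\sqrt\varepsilon$ and independent uniform coefficients in $\{-1,1\}$. As $p\to\infty$ along even integers, the local limit theorem shows that $\sqrt p$ times the marginal likelihood converges to a positive, non-constant periodic function. Log-concavity then fails for large $p$, however small $\varepsilon>0$ is.

### 3.3. Unknown variance and censored responses.

We use the inequality of Brascamp and Lieb (1976, Theorem 4.1) in the following form. Let $V$ be smooth and strongly convex, let $\psi$ be a log-concave weight, and let $\nu\propto e^{-V}\psi$. Let $\Phi$ be smooth and bounded, and let $D$ be continuous and bounded. Then

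$$
(\xi^T\nabla\Phi)^2\le D\,\xi^T\nabla^2V\xi\ \text{ everywhere, for all }\xi\quad\Longrightarrow\quad\operatorname{var}_\nu(\Phi)\le\mathbb E_\nu[D]. \tag{15}
$$

If $\psi$ has a smooth positive density, this is the usual inequality on the affine subspace carrying $\psi$, since $\psi$ can only increase the Hessian of the potential. The general case follows by approximating the potential of $\psi$ with smooth convex functions.

*Proof of Theorem 1.* Let $y\sim\nu\propto m\psi$ and $\gamma\mid y\sim f_y$. By (1), $\gamma\sim f_\psi$. The function $U$ is strongly convex by Theorem 2. With $\Phi(y)=\mathbb E_{f_y}[\varphi]$,

$$
\operatorname{var}_{f_\psi}(\varphi)=\mathbb E_\nu[\operatorname{var}_{f_y}(\varphi)]+\operatorname{var}_\nu(\Phi).
$$

Each term on the right is at most $2\,\mathbb E_\nu[\mathcal E_{f_y}(\varphi)]$. For the first this is Theorem 3. For the second it follows from Proposition 2 and (15). Further conditioning reduces the expected conditional variance, so

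$$
\mathbb E_\nu[\mathcal E_{f_y}(\varphi)]=\sum_i\mathbb E[\operatorname{var}(\varphi\mid\gamma_{-i},y)]\le\sum_i\mathbb E[\operatorname{var}(\varphi\mid\gamma_{-i})]=\mathcal E_{f_\psi}(\varphi).\qquad∎
$$

The other bound in Proposition 2 gives, by the same argument,

$$
\operatorname{var}_{f_\psi}(\varphi)\le(5L+1)\,\mathbb E_\nu[\operatorname{var}_{f_y}(\varphi)]. \tag{16}
$$

## 4. Application to the sampling schemes

### 4.1. Relaxation times for the linear model.

**Corollary 1.** *Consider the linear model of Section 2.1, with known or unknown variance. Under Assumption 1, for every design and every response (non-zero if the variance is unknown),*

$$
t_{GS}\le4p,\qquad t_{TGS}\le2p,\qquad t_{wTGS}\le8(s+k).
$$

*Proof.* Combine Theorem 1 and Lemma 1. ∎

For fixed $k$ and $s\ge1$, these are the orders found for orthogonal designs in Theorem 2 of Zanella and Roberts (2019). In this regime GS is also insensitive to collinearity. The advantage of wTGS is that its number of iterations per effective sample is controlled by $s$ rather than $p$.

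**Remark 5 (Starting from the empty model).** With unknown variance,

$$
f_\psi(\gamma)\propto p(\gamma)\det(C_\gamma)^{-1/2}(Y^TC_\gamma^{-1}Y)^{-n/2}.
$$

Since $I\preceq C_\gamma\preceq(1+\varepsilon p)I$, we have $f_\psi(\emptyset)\ge(1-h)^p(1+\varepsilon p)^{-n/2}$. The GS kernel is positive semidefinite. Under Assumption 1, after $t$ iterations from $\emptyset$ its total variation distance from the posterior is therefore at most

$$
(1-h)^{-p/2}(1+\varepsilon p)^{n/4}e^{-t/(4p)}.
$$

This gives a polynomial mixing time, uniformly in $Y$.

### 4.2. Binary responses.

The bounds of Corollary 1 also hold for the probit posterior, but its full conditionals involve Gaussian orthant probabilities. The following chain on $(\gamma,y)$ avoids them by using the data augmentation of Albert and Chib (1993).

**Algorithm GS for probit BVS.** At each iteration make one of two moves, each with probability $1/2$.

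1. *(Model move)* Make one GS step on $\gamma$ with target $f_y$.
2. *(Latent move)* Draw $\beta_\gamma\sim N(\mu,\Sigma)$ as in (4). Then draw $y$ from $N(X_\gamma\beta_\gamma,I)$ restricted to the observed orthant.

Both moves are reversible for the joint law of $(\gamma,y)$ in the proof of Theorem 1.

**Corollary 2.** *Under Assumption 1, for every design and every vector of binary responses, this chain has relaxation time at most $48\,pL$.*

*Proof.* Let $F$ be a centred, square integrable function of $(\gamma,y)$. Let $P_y$ and $P_\gamma$ be the conditional expectations given $y$ and given $\gamma$, acting on centred functions. By (16), $\|P_yP_\gamma\|^2\le1-1/(5L+1)$. Two orthogonal projections satisfy $\|P_y+P_\gamma\|\le1+\|P_yP_\gamma\|$, and so

$$
\mathbb E[\operatorname{var}(F\mid y)]+\mathbb E[\operatorname{var}(F\mid\gamma)]\ge\frac{\operatorname{var}(F)}{10L+2}. \tag{17}
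$$

By Theorem 3, the Dirichlet form of the model move is at least $\mathbb E[\operatorname{var}(F\mid y)]/(2p)$.

For the latent move we fix $\gamma$. The bound we need is of the type obtained by Ascolani and Zanella (2025), and we include its short proof. Let $G$ be a bounded function of $\beta_\gamma$ and $\Phi(y)=\mathbb E[G\mid y,\gamma]$. Then $\xi^T\nabla\Phi=\operatorname{cov}(G,\xi^TX_\gamma\beta_\gamma\mid y,\gamma)$, and

$$
X_\gamma\Sigma X_\gamma^T=I-C_\gamma^{-1}\preceq\varepsilon p\,C_\gamma^{-1}.
$$

The Cauchy–Schwarz inequality and (15), with $V(y)=y^TC_\gamma^{-1}y/2$, give

$$
\operatorname{var}(\Phi\mid\gamma)\le\varepsilon p\ \mathbb E[\operatorname{var}(G\mid y,\gamma)\mid\gamma].
$$

Given $\gamma$, the squared maximal correlation between $\beta_\gamma$ and $y$ is thus at most $\varepsilon p/(1+\varepsilon p)$. The latent move has spectral gap at least $1/(1+\varepsilon p)\ge1/(2p)$ for each $\gamma$, so its Dirichlet form is at least $\mathbb E[\operatorname{var}(F\mid\gamma)]/(2p)$.

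Averaging the two forms and using (17), the relaxation time is at most $4p(10L+2)\le48pL$. ∎

### 4.3. How far can the assumption be relaxed?

If the individual effects are not restricted, collinearity can make all three samplers exponentially slow.

**Proposition 3.** *Let $h\in(0,1)$ and $\varepsilon_0>0$, and put $\ell=\log\big(\frac{1-h}h\sqrt{1+\varepsilon_0}\big)$. Suppose that $\varepsilon_0\ell\ge8(1+\varepsilon_0)$. For every odd $p$ there are a design with $n=p$ and $\varepsilon\le\varepsilon_0$, and a response $y$, such that for the target $f_y$ and any $k\ge1$,*

$$
\min\{t_{GS},t_{TGS},t_{wTGS}\}\ge\frac{(e/2)^p}{4ep}.
$$

*Proof.* Let $a=\varepsilon_0/(2(1+\varepsilon_0))$, so that $a<1/2$ and $a\ell\ge4$. Choose $X$ with $X^TX=\varepsilon_0(I-\mathbf 1\mathbf 1^T/(2p))$. It is invertible, so we can choose $y$ with

$$
X^Ty=\sqrt{2(1+\varepsilon_0)(1-a)\ell}\ \mathbf 1.
$$

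Here $A=(1+\varepsilon_0)(I-a\mathbf 1\mathbf 1^T/p)$. If $|\gamma|=xp$, Gaussian integration gives

$$
\frac{f_y(\gamma)}{f_y(\emptyset)}=(1-ax)^{-1/2}\exp\left(-\frac{p\,a\ell\,x(1-x)}{1-ax}\right).
$$

The full model is therefore at least as probable as the empty one. The models with $|\gamma|=(p\pm1)/2$ have total probability at most

$$
2^p\cdot2e^{-p+1/p}f_y(\emptyset)\le2e\,(2/e)^pf_y(\emptyset).
$$

Let $\varphi$ be the indicator of $\{|\gamma|>p/2\}$. Then

$$
\operatorname{var}(\varphi)\ge f_y(\emptyset)/2,\qquad \sum_i\mathbb E[(\Delta_i\varphi)^2]\le2ep\,(2/e)^pf_y(\emptyset).
$$

The Dirichlet form of GS is at most the last sum. So are the forms in (2), since $\eta_i\le2\zeta$ for TGS and for wTGS with $k\ge1$. ∎

For small $h$ the hypothesis holds with $\varepsilon_0=16/\log((1-h)/h)$. Thus, with known variance, the largest $\varepsilon$ for which these samplers have polynomial relaxation time for all designs and responses lies between constant multiples of $\log^{-2}(1/h)$ and $\log^{-1}(1/h)$.

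## 5. Discussion

We have shown that, with independent Gaussian slabs and individually weak regressors, the correlation structure of the design has no effect on the order of our relaxation time bounds. The reason is not that the inclusion variables are negatively correlated. Within any model, the Gaussian coefficients of the active regressors compensate for one another, which makes their posterior correlations square summable. Mehler's formula transfers this property to the inclusion variables. The first-order term of that formula has the favourable sign, up to a small error, and this is what makes the marginal likelihood log-concave.

Several questions remain. We have not closed the gap between $\log^{-2}(1/h)$ and $\log^{-1}(1/h)$. The extra logarithm comes from the terms that are quadratic in the posterior correlations, which we bound without regard to sign.

The response in Proposition 3 is adversarial. It would be interesting to know whether a small constant $\varepsilon$ suffices for every $h$ when the data are generated from the model.

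Finally, our arguments do not cover $g$-priors, hyperpriors on $h$ or the logistic link.

## Appendix. Proof of Proposition 1

Each $Q_i$ is an orthogonal projection, so

$$
\mathbb E[(\mathcal Lu)^2]=\mathcal E(u)+\sum_{i\ne j}\mathbb E[Q_iu\,Q_ju], \tag{18}
$$

where the sum is over ordered pairs. For a model $\gamma$ and distinct $i,j\in\gamma$, define

$$
\alpha_i=\sqrt{q_i}\,a_i,\qquad K_{ij}=\sqrt{q_iq_j}\,(M_{ij}-1).
$$

Then $\mathcal E(u)=\mathbb E\|\alpha\|^2$.

**Step 1: one square of the cube.** Fix $i\ne j$. The cube is partitioned into squares $\{\gamma,\gamma-i,\gamma-j,\gamma-i-j\}$, indexed by the models $\gamma$ that contain $i$ and $j$. Fix one of them and write

$$
M=M_{ij},\qquad\kappa=M-1,\qquad P_i=1+q_i\kappa,\qquad P_j=1+q_j\kappa,
$$

$$
\omega=u(\gamma-i-j)-u(\gamma-i)-u(\gamma-j)+u(\gamma).
$$

At any state, $-Q_iu$ is the conditional probability of flipping coordinate $i$ times the resulting increment of $u$. The table lists the contributions of the four states to $\mathbb E[Q_iu\,Q_ju]$. The weight of a state is its probability times its two flip probabilities, divided by $f(\gamma)q_iq_j$.

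| State | Weight | Product of increments |
|---|---|---|
| $\gamma$ | $1$ | $a_ia_j$ |
| $\gamma-i$ | $M/P_j$ | $-a_i(a_j+\omega)$ |
| $\gamma-j$ | $M/P_i$ | $-(a_i+\omega)a_j$ |
| $\gamma-i-j$ | $M/(P_iP_j)$ | $(a_i+\omega)(a_j+\omega)$ |

The weighted sum of the four products equals

$$
-\kappa a_ia_j+\frac M{P_iP_j}(\omega-q_i\kappa a_i)(\omega-q_j\kappa a_j).
$$

Minimising over $\omega$ and using $(q_ia_i-q_ja_j)^2\le(q_i+q_j)(\alpha_i^2+\alpha_j^2)$, we find that the square contributes at least

$$
-f(\gamma)\left[K_{ij}\alpha_i\alpha_j+\frac{M(q_i+q_j)}{4P_iP_j}K_{ij}^2(\alpha_i^2+\alpha_j^2)\right]. \tag{19}
$$

We claim that the fraction in (19) is at most 1. By symmetry assume $q_i\ge q_j$. Since $P_i=1-q_i+q_iM\ge q_iM$, the fraction is at most $1/(2P_j)$. It remains to show that $P_j=1-q_j+q_jM\ge1/2$.

This is clear if $q_j\le1/2$. Otherwise both $q_i$ and $q_j$ exceed $1/2$, and Lemma 2 gives $t_i^2,t_j^2\le2\Lambda$. By (5),

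$$
\log M\ge-\frac{2\Lambda(|\rho_{ij}|+\rho_{ij}^2)}{1-\rho_{ij}^2}\ge-\frac{2\Lambda\delta}{1-\delta}\ge-\frac2{49}.
$$

Hence $M\ge1/2$ and $P_j\ge1/2$, which proves the claim.

Summing (19) over squares and ordered pairs, and using (18), we obtain

$$
\mathbb E[(\mathcal Lu)^2]\ge\mathbb E\Big[\|\alpha\|^2-\sum_{i\ne j}K_{ij}\alpha_i\alpha_j-2\sum_i\alpha_i^2\sum_{j\ne i}K_{ij}^2\Big]. \tag{20}
$$

From here on, all indices range over the active set $\gamma$.

**Step 2: the Hermite expansion.** Put $w_{l,i}=\sqrt{q_i}\,H_l(t_i)$. By Lemma 2 and (5),

$$
K_{ij}=\sum_{l\ge1}\rho_{ij}^l\,w_{l,i}w_{l,j},\qquad w_{1,i}^2\le2\Lambda,\qquad w_{1,i}\alpha_i=v_i.
$$

Let $r=1/(2\Lambda)$, so that $\delta\le r\le1/2$. Since $2r\le1$,

$$
q_i\le\min\{1,e^{\Lambda-t_i^2/2}\}\le\big(e^{\Lambda-t_i^2/2}\big)^{2r}=e^{1-rt_i^2}.
$$

Applying (5) on the diagonal gives

$$
\sum_{l\ge0}r^lw_{l,i}^2=\frac{q_i}{\sqrt{1-r^2}}\exp\left(\frac{rt_i^2}{1+r}\right)\le\frac{2e}{\sqrt3}.
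$$

Consequently

$$
\sum_{l\ge2}\delta^{\,l-2}w_{l,i}^2\le\frac{2e}{\sqrt3\,r^2}\le12.6\,\Lambda^2. \tag{21}
$$

**Step 3: the two sums in (20).** For $l\ge2$, Lemma 2 gives $\sum_{j\ne i}|\rho_{ij}|^l\le\delta^{\,l-1}$. Using $2|xx'|\le x^2+x'^2$ in each of these terms, and then (21),

$$
\sum_{i\ne j}K_{ij}\alpha_i\alpha_j\le v^T(R-I)v+\sum_{l\ge2}\delta^{\,l-1}\sum_iw_{l,i}^2\alpha_i^2\le v^T(R-I)v+12.6\,\delta\Lambda^2\|\alpha\|^2. \tag{22}
$$

The same bounds give

$$
|K_{ij}|\le|\rho_{ij}|\sum_{l\ge1}\delta^{\,l-1}|w_{l,i}w_{l,j}|\le|\rho_{ij}|\,(2\Lambda+12.6\,\delta\Lambda^2)\le2.26\,\Lambda|\rho_{ij}|.
$$

Therefore

$$
2\sum_{j\ne i}K_{ij}^2\le10.3\,\delta\Lambda^2. \tag{23}
$$

Substituting (22) and (23) into (20) proves the proposition, since $12.6+10.3\le23$. ∎
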